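\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Projection Neural Networks for Nonsmooth Partial-consensus Optimization Converge for All Gains but Can Follow Arbitrary Dynamics When Sampled}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies the recurrent neural networks (RNNs) for nonsmooth decentralized optimization in which a projection is applied to a subdifferential. First, the defining differential inclusion is shown to have solutions from every locally admissible state, all of which converge to an optimum for all positive gains. The main result is that sampled or delayed implementations need not resemble these solutions, however small the step or delay. For every $C^2$ vector field on a closed ball and every connected graph, there is a strongly convex problem with inactive bound constraints on which the agents reach consensus and then follow that field, up to a constant time scale. In addition, no continuous activation repairs a one-layer network of this kind, and the constraint sets that are safe for all costs are exactly the affine sets and the sets of dimension at most one. Finally, a safe architecture is analyzed and examples are solved in closed form.
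\end{abstract}

\begin{IEEEkeywords}
Decentralized-partial-consensus optimization, nonsmooth analysis, recurrent neural networks (RNNs), Filippov solutions, sampled implementation.
\end{IEEEkeywords}

\section{Introduction}

Recurrent neural networks (RNNs) have served as optimization solvers since the work of Tank and Hopfield \cite{TH}. Projection networks are a standard design, because they handle a convex set exactly and need no penalty parameter \cite{XW}. They have been carried over to distributed optimization, where each agent runs its own RNN and communicates with its neighbors \cite{LW15,LYW}. Xia, Liu, Qiu, Ruan and Cao \cite{Xia} extended them to decentralized-partial-consensus optimization (DPCO), in which the agents share some variables and keep the others private.

To treat nonsmooth costs and local sets together, the networks of \cite{LW15,LYW,Xia} use the pattern
\[
\dot x\in P_\Omega(x-\partial f(x)-\cdots)-x .
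\]
Their convergence theorems concern the solutions of this inclusion, which we call ideal trajectories. However, the projection of a convex set need not be convex. The standard theory therefore guarantees neither that ideal trajectories exist nor that a device evaluating subgradients follows them. Bolte \cite{Bolte} proved existence and convergence for a single network without multipliers. In \cite{ZYHX}, the lack of convexity is treated as an obstacle to existence and is avoided by other architectures. We know of no earlier result on what the implementations of these networks actually do.

Related effects are known in other settings. When a switching signal enters a system nonlinearly, the sliding motions of Filippov \cite{Fil} and Utkin \cite{Utkin} can differ; see also \cite{Jeffrey}. Sign descent \cite{KRSJ} and the conditional gradient method \cite{Nes} fail on particular nonsmooth convex functions. Cyclic subgradient trajectories exist for pathological nonconvex functions \cite{DD}. Our main theorem is closer in spirit to Smale's embedding of arbitrary dynamics in competitive systems \cite{Smale}. Here, however, the whole system is dictated by a strongly convex problem, and all its ideal trajectories converge.

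This note determines when the nonsmooth projection network solves the problem for which it is built. The contributions are the following.
\begin{enumerate}
\item Ideal trajectories exist and converge for all gains, with a last-iterate rate (Theorem \ref{ideal}). The spectral information used to set the gains in \cite{Xia} is unnecessary.
\item Implementations can follow any prescribed smooth dynamics (Theorem \ref{univ}). They can settle at an arbitrary wrong point, cycle, or track a chaotic flow. Diminishing steps do not help (Corollary \ref{euler}).
\item On a convex set with a boundary and of dimension at least two, every continuous one-layer network that stays feasible and solves quadratic problems fails on a cost with one absolute value (Theorem \ref{imp}). This yields an exact classification of the safe sets (Theorem \ref{class}). Moving the projection to the output gives a safe DPCO network (Theorem \ref{repair}).
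\end{enumerate}

Section II fixes the notation and the model of an implementation. Section III states the problem and proves the results. Section IV gives examples, and Section V concludes.

\section{Preliminaries}
\subsection{Notations}
$\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $\|\cdot\|_1$ is the 1-norm. The positive part $v^+$ and the sign $\sgn v$ are taken entrywise. $[v,v']$ is a segment, $\overline{co}$ is the closed convex hull, and $DY$ is the Jacobian of $Y$. $col[\cdots]$ stacks vectors. Relations involving time derivatives are understood almost everywhere.

\subsection{Partial-consensus matrix}
There are $N$ agents on a connected undirected graph with positive weights and Laplacian $L_N$. Agent $i$ has a variable $x_i\in\R^{n_i}$. Its first $n$ components form the shared part $s_i$, and the others are private. Put $x=col[x_1,\dots,x_N]$ and $L=L_N\otimes I_n$. The partial-consensus matrix $K$ of \cite{Xia} is $L$ with zero rows and columns inserted at the private positions. It is positive semidefinite, and $Kx=0$ if and only if $s_1=\dots=s_N$.

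\subsection{Projection and discontinuous systems}
For a closed convex set $\Omega$, a point $y\in\Omega$ equals the projection $P_\Omega(v)$ if and only if
\begin{equation}\label{proj}
\ip{v-y}{y'-y}\le0\quad\text{for all }y'\in\Omega .
\end{equation}

A finite convex function is differentiable almost everywhere, and its gradient is continuous on the set where it exists. An implementation evaluates this gradient at a slightly outdated or perturbed state. We model this by the approximate solutions of \cite[\S7]{Fil}.

\begin{definition}\label{def}
Let $H$ be a locally bounded vector field, defined and continuous on a set of full measure whose points are called regular. For $\rho>0$, a \emph{$\rho$-trajectory} is a locally absolutely continuous curve on $[0,\infty)$ with
\[
\dot X(t)\in\overline{co}\{H(X'):X'\text{ regular},\ \|X'-X(t)\|<\rho\}.
\]
A curve that is a $\rho$-trajectory for every $\rho>0$ is a \emph{Filippov solution}.
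\end{definition}

\begin{remark}
If the Euler iterates $X_{k+1}=X_k+h_kH(X_k)$ are regular, their polygon is a $\rho$-trajectory for every $\rho>\sup_kh_k\|H(X_k)\|$. Small delays, measurement errors and Runge--Kutta schemes with nonnegative weights are covered in the same way, as long as $H$ is evaluated at regular points. Locally uniform limits of $\rho$-trajectories as $\rho\to0$ are Filippov solutions \cite[\S7]{Fil}.
\end{remark}

The next lemma says that a saturated neuron tracks a slow signal. This is the principle of a delta modulator.

\begin{lemma}\label{track}
Let $a,\delta>0$. Let $v,\phi$ be locally absolutely continuous scalar functions with
\[
|\phi|\le\tfrac14,\quad|\dot\phi|\le\tfrac a4,\quad|\dot v+a(v+\sigma)|\le\tfrac a4,
\]
where $\sigma=\sgn(v-\phi)$ whenever $|v-\phi|>\delta$. Then
\[
|v(t)-\phi(t)|\le\max\{\delta,\,|v(0)-\phi(0)|-at/4\}.
\]
\end{lemma}
\begin{IEEEproof}
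If $v-\phi>\delta$, then $v>-1/4$ and $\sigma=1$. Hence $\dot v-\dot\phi\le-3a/4+a/4+a/4=-a/4$. The case $v-\phi<-\delta$ is symmetric.
\end{IEEEproof}

\section{Main Results}
Let $f_i$ and the components of $g_i$ be finite convex functions on $\R^{n_i}$, and let $\Omega_i$ be nonempty, closed and convex. Put $F(x)=\sum_if_i(x_i)$, $G(x)=col[g_1(x_1),\dots,g_N(x_N)]$ and $\Omega=\prod_i\Omega_i$. The DPCO problem is
\begin{equation}\label{P}
\min F(x)\quad s.t.\quad Kx=0,\ \ G(x)\le0,\ \ x\in\Omega .
\end{equation}
With $p=(\mu+G(x))^+$ and gains $a,b>0$, the network is
\begin{equation}\label{A}
\left\{\begin{aligned}
\dot x&=a\,(P_\Omega(x-q)-x),\\
q&\in\partial F(x)+\textstyle\sum_lp_l\,\partial G_l(x)+K\lambda+Kx,\\
\dot\lambda&=Kx,\qquad\dot\mu=b\,(p-\mu).
\end{aligned}\right.
\end{equation}
The algorithm of \cite{Xia} is the case $a=2b$, $b=\|K\|+1$.

An \emph{ideal trajectory} is a locally absolutely continuous solution $X=(x,\lambda,\mu)$ of (\ref{A}). It is locally Lipschitz, and $q$ can be selected measurably. A state is regular if $F$ and $G$ are differentiable at $x$. On such states (\ref{A}) defines a vector field $H$, to which Definition \ref{def} applies.

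\begin{assumption}\label{as}
Problem (\ref{P}) has a solution $x^*$, with value $F^*$, and multipliers $\lambda^*$ and $\mu^*\ge0$ such that $F(x)+\ip{\lambda^*}{Kx}+\ip{\mu^*}{G(x)}\ge F^*$ on $\Omega$.
\end{assumption}

For a solvable problem this holds, for instance, if some $x$ in the relative interior of $\Omega$ has $Kx=0$ and $G(x)<0$.

\subsection{Ideal trajectories}
Put $\theta=col[\lambda,\mu/\sqrt b]$ and
\[
\La(x,\theta)=F(x)+\ip{\lambda+\tfrac12x}{Kx}+\tfrac12\|p\|^2-\tfrac12\|\mu\|^2 .
\]
This function is convex in $x$, and the second line of (\ref{A}) says $q\in\partial_x\La$. It is concave in $\theta$, with the locally Lipschitz gradient
\[
u=col[Kx,\sqrt b\,(p-\mu)],
\]
and the last line of (\ref{A}) says $\dot\theta=u$.

\begin{lemma}\label{key}
Let Assumption \ref{as} hold and put $c_0=1/(2\max\{\|K\|,b\})$. For $x\in\Omega$ and $q\in\partial_x\La(x,\theta)$, the number $\Gamma=F(x)-F^*+\ip{u}{\theta^*}$ is nonnegative, and
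\begin{equation}\label{keyin}
\ip{q}{x-x^*}-\ip{u}{\theta-\theta^*}\ge\Gamma+c_0\|u\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\Gamma\ge0$ because $p-\mu\ge G(x)$. Feasibility of $x^*$ gives $\La(x^*,\theta)\le F^*$, so $\ip{q}{x-x^*}\ge\La(x,\theta)-F^*$. Finally,
\[
\La(x,\theta)-\ip{u}{\theta}=F(x)+\tfrac12\ip{x}{Kx}+\tfrac12\|p-\mu\|^2,
\]
which is at least $F(x)+c_0\|u\|^2$.
\end{IEEEproof}

Along an ideal trajectory, put $y=P_\Omega(x-q)$ and
\begin{align*}
r&=\ip{q}{x-y}-\|x-y\|^2,\\
V&=r+\tfrac12\|x-y\|^2=\max_{y'\in\Omega}\{\ip{q}{x-y'}-\tfrac12\|x-y'\|^2\}.
\end{align*}
If $x(0)\in\Omega$, then $x(t)\in\Omega$, since $x(t)$ is an average of $x(0)$ and past values of $y$. Then $r\ge0$ by (\ref{proj}). The quantity $V$ is Fukushima's gap function \cite{Fuk}, a known Lyapunov tool for smooth projection networks \cite{XW}. Here $q$ is only measurable, so $V$ cannot be differentiated directly.

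\begin{lemma}\label{mono}
Along every ideal trajectory, in the sense of distributions,
\[
\tfrac{d}{dt}\big(aV+\tfrac12\|u\|^2\big)\le-a^2r .
\]
\end{lemma}
\begin{IEEEproof}
Subscripts denote times in this proof. Concavity in $\theta$ and convexity in $x$ give
\begin{equation}\label{cc}
\La_{t+h}-\La_t\ge\ip{u_{t+h}}{\theta_{t+h}-\theta_t}+\ip{q_t}{x_{t+h}-x_t}.
\end{equation}
Divide by $h$ and let $h\to0$ from both sides to obtain
\begin{equation}\label{chain}
\dot\La=\ip{q}{\dot x}+\ip{u}{\dot\theta}.
\end{equation}
Note that (\ref{chain}) holds for any Lipschitz curve $(x,\theta)$ and any selection $q\in\partial_x\La$. Inserting (\ref{chain}) into (\ref{cc}) gives, for $h>0$,
\begin{equation}\label{int}
\int_t^{t+h}\!\big[\ip{q_\tau-q_t}{\dot x_\tau}+\ip{u_\tau-u_{t+h}}{u_\tau}\big]d\tau\ge0 .
\end{equation}
Use $y'=y_\tau=x_\tau+\dot x_\tau/a$ in the maximum defining $V_t$. With $\Delta_\tau=x_\tau-x_t$, the result is
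\[
\ip{q_\tau-q_t}{\dot x_\tau}\le a(V_t-V_\tau)+\ip{aq_t+\dot x_\tau}{\Delta_\tau}+\tfrac a2\|\Delta_\tau\|^2 .
\]
Hence (\ref{int}) implies
\begin{multline*}
\frac{2a}{h^2}\int_t^{t+h}(V_\tau-V_t)\,d\tau\le\frac{\|\Delta_{t+h}\|^2}{h^2}+O(h)\\
+\frac2{h^2}\int_t^{t+h}\!\big[a\ip{q_t}{\Delta_\tau}+\ip{u_\tau-u_{t+h}}{u_\tau}\big]d\tau .
\end{multline*}
As $h\downarrow0$, the left side tends to $a\dot V$ in distributions. The right side is locally uniformly bounded, since $x$ and $u$ are locally Lipschitz. It tends almost everywhere to
\[
\|\dot x\|^2+a\ip{q}{\dot x}-\ip{\dot u}{u}=-a^2r-\ip{\dot u}{u}.
\]
Dominated convergence completes the proof.
\end{IEEEproof}

\begin{theorem}\label{ideal}
Let Assumption \ref{as} hold. For all $a,b>0$ and every initial state with $x(0)\in\Omega$:
\begin{enumerate}
\item an ideal trajectory exists on $[0,\infty)$;
\item every ideal trajectory converges, the limit of $x$ solves Problem (\ref{P}), and
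\[
|F(x)-F^*|+\|Kx\|+\|G(x)^+\|=o(t^{-1/2}).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Local existence.} Mollify $F$ and $G$ to get smooth convex functions that converge locally uniformly and have locally uniformly bounded gradients. The corresponding systems (\ref{A}) have uniformly Lipschitz solutions $(x^k,\theta^k)$ on a common interval $[0,T]$. Along a subsequence, $(x^k,\theta^k,u^k)\to(x,\theta,u)$ uniformly and $(q^k,\dot x^k)\to(q,\dot x)$ weakly in $L^2$. Then $\dot\theta=u$, and $y:=x+\dot x/a$ takes values in $\Omega$. Passing to the limit in the integrated subgradient inequality gives $q\in\partial_x\La(x,\theta)$.

Apply (\ref{chain}) to the approximations and to the limit. This shows $\int\ip{q^k}{\dot x^k}\to\int\ip{q}{\dot x}$. For every $\Omega$-valued $y'\in L^2$, (\ref{proj}) gives
\[
\int_0^T\ip{q^k+\dot x^k/a}{y'-x^k-\dot x^k/a}\,dt\ge0 .
\]
By weak lower semicontinuity of $\int\|\dot x^k\|^2$, the same inequality holds in the limit. Thus $y=P_\Omega(x-q)$.

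\emph{Boundedness.} Take any ideal trajectory on its interval of definition. By (\ref{proj}) with $y'=x^*$,
\begin{equation}\label{fej}
\ip{y-x+q}{x-x^*}\le r .
\end{equation}
Put $E=\frac1{2a}\|x-x^*\|^2+\frac12\|\theta-\theta^*\|^2$. Then (\ref{keyin}) and (\ref{fej}) give $\dot E\le r-c_0\|u\|^2$. Lemma \ref{mono} and $V\ge0$ give $\int r<\infty$. So the trajectory is bounded and extends to $[0,\infty)$. Moreover, $E$ has a limit and $\int_0^\infty\|u\|^2<\infty$.

\emph{Convergence.} By (\ref{chain}), $\dot\La\le-aV+\|u\|^2$, so $V$ is integrable. The function $aV+\frac12\|u\|^2$ is integrable and, off a null set, nonincreasing. Hence it is $o(1/t)$. It follows that $r$, $\|x-y\|$ and $\|u\|$ are $o(t^{-1/2})$. Lemma \ref{key} and (\ref{fej}) give
\[
-\ip{u}{\theta^*}\le F(x)-F^*\le r+\ip{x-y}{x-x^*}-\ip{u}{\theta}.
\]
Together with $G(x)\le p-\mu$, this proves the rate.

Along a suitable sequence of times, $(x,\theta,q)$ tends to a limit with $q\in\partial_x\La$, $u=0$ and $x=P_\Omega(x-q)$. These are the KKT conditions, so this limit may serve as $(x^*,\theta^*)$. For that choice the limit of $E$ is zero.
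\end{IEEEproof}

\subsection{Implemented trajectories}
We now come to the main theorem. Its condition on $Y$ at infinity is only a normalization, since any $C^2$ field near a compact set can be cut off to satisfy it.

\begin{theorem}\label{univ}
Fix the graph, the gains and $n\ge1$. Let $Y:\R^n\to\R^n$ be $C^2$, with $Y(s)=-s$ for $\|s\|\ge R$. There are a strongly convex $f:\R^{3n}\to\R$ and constants $\gamma,C,\rho_0>0$ such that Problem (\ref{P}) with
\[
f_i=f,\qquad\Omega_i=\R^n\times[-1,1]^{2n}
\]
and no inequality constraints has the following properties.
\begin{enumerate}
\item Assumption \ref{as} holds. The unique solution is interior to $\Omega$, and its shared part is $0$.
\item There is a $C^1$ function $\hat s$ of the state such that every $\rho$-trajectory of (\ref{A}) with $\rho\le\rho_0$, from any initial state, satisfies for all large $t$
\begin{equation}\label{follow}
\max_i\|s_i-\hat s\|+\Big\|\frac{d\hat s}{dt}-\gamma Y(\hat s)\Big\|\le C\rho .
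\end{equation}
\item For every $s^0$ with $\|s^0\|\le R$ there is a state $X^0$, with $x\in\Omega$ and all $s_i=s^0$, such that (\ref{follow}) holds from $t=0$ whenever $\|X(0)-X^0\|\le\rho$. In particular, along any Filippov solution from $X^0$, every $s_i$ is the solution of $\dot s=\gamma Y(s)$, $s(0)=s^0$.
\end{enumerate}
\end{theorem}

The proof uses two groups of private neurons. The first group copies the shared variable. It is saturated so strongly that the second group can read it without acting back on it, which breaks the symmetry of a gradient system. The second group then applies the desired force to the shared variable.

\begin{IEEEproof}
A small $\ep>0$ is fixed first, and $\rho_0$ afterwards. Constants in $O(\cdot)$ do not depend on $\ep$, $\rho$ or the trajectory. Constants $C_\ep$ may depend on $\ep$.

\emph{Step 1: a corrected field.} Put
\[
\beta=2\ep^8+\ep^9,\qquad\kappa=\ep^6(1+\beta)-\beta\in[\ep^6/2,\ep^6].
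\]
Let $\varphi_t$ be the flow of $Y$, let $Z(s)=Y(s)+s$, and define
\[
W(s)=(1+\beta)\int_0^\infty e^{-t}Z(\varphi_{-\ep^6t}(s))\,dt .
\]
The first two derivatives of $\varphi_t$ grow at most exponentially in $|t|$, uniformly in $s$. So for small $\ep$, $W$ is $C^2$ with $C^2$-norm $O(1)$. It vanishes for $\|s\|\ge R$, because backward orbits from there move outward. Differentiation along the flow gives $W+\ep^6DW\,Y=(1+\beta)Z$. Therefore the map $M(s)=\beta s-\ep^6W(s)$ satisfies
\begin{equation}\label{coh}
\ep^6(I+DM(s))\,Y(s)=-\kappa s-M(s).
\end{equation}
Its Lipschitz constant is $O(\ep^6)$, so $\mathrm{id}+M$ is a diffeomorphism of $\R^n$ with Lipschitz inverse.

\emph{Step 2: the cost.} Let $Q(s)=C_0(\sqrt{1+\|s\|^2}-1)$. This function is globally Lipschitz and has a positive definite Hessian. Choose $C_0=O(1)$ so that $Q\pm W^{(j)}$ is convex for each component $W^{(j)}$ of $W$. For $s,w,z\in\R^n$, put
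\[
\psi(s,w)=\ep^4s-\tfrac12\ep^2W(\ep^{-8}w),\qquad z^*=\psi(0,0)=O(\ep^2),
\]
\begin{multline*}
f(s,w,z)=\tfrac\kappa2\|s\|^2+\tfrac12\|w\|^2+\tfrac12\|z-z^*\|^2\\
+\ep^{-7}\|w-\ep^8s\|_1\\
+\sum_{j=1}^n\big\{2|z^{(j)}-\psi^{(j)}(s,w)|+\ep^2Q(\ep^{-8}w)\big\}.
\end{multline*}
Each expression in braces is the maximum of the two convex functions
\[
\pm2(z^{(j)}-\ep^4s^{(j)})+\ep^2(Q\pm W^{(j)})(\ep^{-8}w).
\]
So $f$ is strongly convex. It is nonnegative and vanishes at $(0,0,z^*)$. This proves 1), with $\lambda^*=0$.

\emph{Step 3: the network.} A sum of convex functions is differentiable only where all its terms are. So at a regular state all entries of
\[
\sigma^w=\sgn(w-\ep^8s),\qquad\sigma^z=\sgn(z-\psi(s,w))
\]
are $\pm1$, and
\begin{align*}
\nabla_sf&=\kappa s-\ep\sigma^w-2\ep^4\sigma^z,\\
w-\nabla_wf&=-\ep^{-7}\sigma^w+O(\ep^{-6}),\\
z-\nabla_zf&=z^*-2\sigma^z .
\end{align*}
The last two vectors project onto $[-1,1]^n$ exactly at $-\sigma^w$ and $-\sigma^z$.

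From now on $s,w,z,\sigma^w,\sigma^z$ are stacked over the agents. Also, $\lambda$ stands for its shared components, since the others play no role. Then (\ref{A}) reads
\begin{equation}\label{net}
\left\{\begin{aligned}
\dot s&=-a\big(\kappa s+L(s+\lambda)-\ep\sigma^w-2\ep^4\sigma^z\big),\\
\dot\lambda&=Ls,\quad\dot w=-a(w+\sigma^w),\quad\dot z=-a(z+\sigma^z).
\end{aligned}\right.
\end{equation}
These equations are linear in the state and the signs. Hence a $\rho$-trajectory satisfies them up to errors $O(\rho)$, with $\sigma^w,\sigma^z$ now having entries in $[-1,1]$. An entry equals the sign of its argument whenever the modulus of that argument exceeds $C_\ep\rho$.

Put $m=\ep w+2\ep^4z$ and $\zeta=s+m$. The signs cancel in the derivative of $\zeta$:
\begin{equation}\label{zeta}
\dot\zeta=-a\big(\kappa s+m+L(s+\lambda)\big)+O(\rho).
\end{equation}

Let a bar denote the mean over the agents, and let $\Pi$ subtract this mean. On pairs of vectors of mean zero, the matrix
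\[
A_0=\begin{bmatrix}-aL&-aL\\L&0\end{bmatrix}
\]
is Hurwitz, since an eigenvalue $l>0$ of $L$ contributes the polynomial $\xi^2+al\xi+al^2$. A quadratic Lyapunov function gives $c_1,C_1>0$ such that, for any constant $d\ge0$,
\begin{multline}\label{iss}
\|\dot v-A_0v\|\le c_1\|v\|+d\quad\Longrightarrow\\
\|v(t)\|\le C_1\big(e^{-c_1t}\|v(0)\|+d\big).
\end{multline}

\emph{Step 4: the private neurons lock.} All estimates in Steps 4 and 5 are asserted for large $t$. Apply (\ref{iss}) to $v=(\Pi s,\Pi\lambda)$ to get $v=O(\ep)$. The mean obeys $\dot{\bar s}=-a\kappa\bar s+O(\ep)$. Consequently (\ref{net}) gives
\[
s=O(\ep^{-5}),\qquad\dot s=O(\ep),\qquad z=O(1).
\]
The signal $\ep^8s$ and its derivative are $O(\ep^3)$. Lemma \ref{track}, applied to each entry, yields
\[
\|w-\ep^8s\|\le C_\ep\rho .
\]
Thus $m=O(\ep^4)$. By (\ref{zeta}), $\dot{\bar\zeta}=-a\kappa\bar\zeta+O(\ep^4)$, which improves the bound on $s$ to $O(\ep^{-2})$.

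The signal $\phi_i=\ep^4s_i-\frac12\ep^2W(s_i)$ and its derivative are now $O(\ep^2)$. Moreover, $\phi_i$ differs from $\psi(s_i,w_i)$ by at most $C_\ep\rho$. Lemma \ref{track} yields $\|z_i-\phi_i\|\le C_\ep\rho$. Since $\ep^9s_i+2\ep^4\phi_i=M(s_i)$, we obtain
\begin{equation}\label{lock}
\|m_i-M(s_i)\|\le C_\ep\rho .
\end{equation}

\emph{Step 5: consensus and the reduced dynamics.} By (\ref{lock}), $\|\Pi m\|\le O(\ep^6)\|\Pi s\|+C_\ep\rho$. Since $s=\zeta-m$, the same bound holds with $\Pi\zeta$ in place of $\Pi s$. By (\ref{net}) and (\ref{zeta}), the vector $v=(\Pi\zeta,\Pi\lambda)$ satisfies
\[
\|\dot v-A_0v\|\le O(\ep^6)\|v\|+C_\ep\rho .
\]
So (\ref{iss}) gives $\|v\|\le C_\ep\rho$. Define $\hat s=(\mathrm{id}+M)^{-1}(\bar\zeta)$. Then (\ref{lock}) gives $\|s_i-\hat s\|\le C_\ep\rho$. The mean of (\ref{zeta}) becomes
\[
\Big\|(I+DM(\hat s))\frac{d\hat s}{dt}+a\big(\kappa\hat s+M(\hat s)\big)\Big\|\le C_\ep\rho .
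\]
By (\ref{coh}), this proves 2) with $\gamma=a\ep^6$.

For 3), let $X^0$ have $s_i=s^0$, $w_i=\ep^8s^0$, $z_i=\psi(s^0,\ep^8s^0)$ and $\lambda=0$. Waiting times entered Steps 4 and 5 only through (\ref{iss}), stable scalar linear equations and Lemma \ref{track}. If $\|X(0)-X^0\|\le\rho$, then in each of these uses the initial value already obeys the asserted bound. Hence all the estimates hold from $t=0$, with larger constants. The last claim follows by letting $\rho\to0$.
\end{IEEEproof}

\begin{corollary}\label{euler}
For the problem of Theorem \ref{univ} there are $h_0,C'>0$ with the following property. Let $0<h_k\le h_0$ and $\sum_kh_k=\infty$. For almost every initial state, all Euler iterates of (\ref{A}) are regular, and the upper limit of the left side of (\ref{follow}) along their polygon is at most $C'\limsup_kh_k$.
\end{corollary}
\begin{IEEEproof}
By (\ref{net}), a small Euler step from a regular state applies one of finitely many invertible affine maps. The nonregular states form a null set, hence so do the initial states that ever reach them.

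In the variables $(s,\Pi\lambda,w,z)$, system (\ref{net}) has a Hurwitz linear part $A_1$ and a bounded input. In a suitable norm, $\|I+hA_1\|\le1-c_2h$ for $h\le h_0$, with $c_2>0$. So $\|H(X_k)\|$ is eventually below a constant $C_2$ independent of the initial state and of the steps. For every $\rho>C_2\limsup_kh_k$, a tail of the polygon is therefore a $\rho$-trajectory. Take $h_0<\rho_0/C_2$ and apply Theorem \ref{univ}.
\end{IEEEproof}

\begin{remark}
The existence proof of Theorem \ref{ideal} shows that smoothing the costs, with no lag, leads to ideal trajectories. Theorem \ref{univ} shows that exact gradients with a vanishing lag can lead to entirely different ones. The two limits do not commute.
\end{remark}

\subsection{An impossibility theorem and the safe sets}
One may hope to remove the defect by changing the activation or the metric of the projection. Consider therefore an arbitrary one-layer network $\dot x=\Phi(x,\nabla f(x))$. We require only that it stay feasible and solve the problems $\min_{\Omega_0}\frac12\|x-c\|^2$.

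\begin{theorem}\label{imp}
Let $d\ge2$, and let $\Omega_0\subsetneq\R^d$ be closed and convex with nonempty interior. Let $\Phi:\R^d\times\R^d\to\R^d$ be continuous. Suppose that, for every $c\in\R^d$, every maximal solution of $\dot x=\Phi(x,x-c)$ starting in $\Omega_0$ exists for all $t\ge0$, stays in $\Omega_0$ and tends to $P_{\Omega_0}(c)$. Then there are an interior point $x^*$, a vector $v$ and $\delta>0$ such that, for
\begin{equation}\label{abs}
f(x)=\tfrac12\|x-x^*\|^2+|\ip{v}{x-x^*}|,
\end{equation}
every $\delta$-trajectory of $\dot x=\Phi(x,\nabla f(x))$ satisfies $\limsup_{t\to\infty}\|x(t)-x^*\|\ge\delta$.
\end{theorem}
\begin{IEEEproof}
We claim that some interior point $x^*$ and some $v$ satisfy
\begin{equation}\label{seg}
0\notin[\Phi(x^*,v),\Phi(x^*,-v)].
\end{equation}
Suppose not. By continuity, $0\in[\Phi(x,v),\Phi(x,-v)]$ for all $x\in\Omega_0$ and all $v$.

Let $x$ be a boundary point with a unique outer unit normal $\nu$. Invariance of $\Omega_0$, with $c=x-v$, gives $\ip{\nu}{\Phi(x,v)}\le0$ for all $v$. If $\Phi(x,v)=0$, then $x$ is a constant solution. In that case $x=P_{\Omega_0}(x-v)$, so $v$ is a multiple of $\nu$. For every other $v$, the vectors $\Phi(x,\pm v)$ are nonzero and have opposite directions. This forces $\ip{\nu}{\Phi(x,v)}=0$. Since $d\ge2$, such $v$ are dense, and the equality holds for all $v$.

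Boundary points with a unique normal are dense in the boundary. Passing to limits, every boundary point $x$ has a supporting hyperplane parallel to all the vectors $\Phi(x,v)$. These vectors thus lie in the contingent cone of the closed set $B=\R^d\setminus int(\Omega_0)$. Nagumo's theorem \cite[Ch.~4]{AC} states that a continuous field lying in the contingent cone at each point of a closed set has a solution remaining in that set from each of its points. So some maximal solution of $\dot x=\Phi(x,x-c)$ starts on the boundary and never leaves $B$. For interior $c$, this contradicts the hypothesis. The claim follows.

By (\ref{seg}), there is a vector $\omega$ with $\ip{\omega}{\Phi(x^*,\pm v)}\ge2$. At regular points, the gradient of (\ref{abs}) is $x-x^*\pm v$. So for small $\delta$, a $\delta$-trajectory has $\ip{\omega}{\dot x}\ge1$ whenever $\|x-x^*\|\le\delta$. It cannot remain in this ball.
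\end{IEEEproof}

\begin{theorem}\label{class}
Fix the graph and the gains.
\begin{enumerate}
\item Suppose that each $\Omega_i$ is affine or has dimension at most one. Under Assumption \ref{as}, every Filippov solution of (\ref{A}) with $x(0)\in\Omega$ is an ideal trajectory, and hence converges to an optimum.
\item Suppose that $\Omega_1$ is any other closed convex set, and let $\Omega_j=\R^n$ for $j\ge2$. There are strongly convex costs satisfying Assumption \ref{as} and $\delta>0$ such that every $\delta$-trajectory of (\ref{A}) has $\limsup_{t\to\infty}\|x(t)-x^*\|\ge\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) The set $\partial_x\La$ is a product of compact convex sets, one for each agent. Projection onto an affine set preserves convexity. Projection onto a convex subset of a line maps a convex set to a connected, hence convex, set. So the right side of (\ref{A}) is upper semicontinuous with compact convex values. It therefore contains every Filippov velocity, and Theorem \ref{ideal} applies.

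2) In the affine hull of $\Omega_1$, the map $\Phi(x,v)=a(P_{\Omega_1}(x-v)-x)$ satisfies the hypothesis of Theorem \ref{imp}. Take $x_1^*$, $v$ and $\omega$ from its proof, and let $s^*$ be the shared part of $x_1^*$. Define $f_1$ by (\ref{abs}) and $f_j=\frac12\|s_j-s^*\|^2$ for $j\ge2$, with no inequality constraints. Assumption \ref{as} holds with $\lambda^*=0$.

Suppose that a $\delta$-trajectory has $\|x-x^*\|\le\delta$ for all large $t$. Then $\dot\lambda=O(\delta)$, and $\dot s_j=-a(K\lambda)_j+O(\delta)$ for $j\ge2$. Integration over $[t,t+1]$ gives $(K\lambda)_j=O(\delta)$. The shared parts of $K\lambda$ sum to zero and its private parts vanish, so $(K\lambda)_1=O(\delta)$ as well. Agent 1 therefore evaluates $\Phi$ within $O(\delta)$ of $(x_1^*,\pm v)$. For small $\delta$ this gives $\ip{\omega}{\dot x_1}\ge1$, a contradiction.
\end{IEEEproof}

\begin{remark}
The proof of 1) also applies to boxes when every nonsmooth term depends on a single coordinate. The numerical example of \cite{Xia} is of this kind, so the effect cannot appear in it.
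\end{remark}

Theorem \ref{imp} does not cover the discontinuous projection onto tangent cones used in \cite{ZYH}, nor networks whose state differs from their output. The projected-output architecture of \cite{LW13,ZYHX} is of the second kind. For Problem (\ref{P}) it takes the form
\begin{equation}\label{B}
x=P_\Omega(\xi),\quad\dot\xi\in a\big(x-\xi-\partial_x\La(x,\theta)\big),\quad\dot\theta=u .
\end{equation}
It has as many neurons and messages as (\ref{A}). Its right side is upper semicontinuous with compact convex values. Hence solutions exist, and locally uniform limits of implementations are solutions, whichever subgradients are used \cite[\S7]{Fil}. For completeness we verify convergence, using the Lyapunov function of that architecture.

\begin{theorem}\label{repair}
Under Assumption \ref{as}, for all $a,b>0$, every solution of (\ref{B}) is bounded, and $x(t)$ converges to a solution of Problem (\ref{P}).
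\end{theorem}
\begin{IEEEproof}
Let
\[
E=\tfrac1{2a}\big(\|\xi-x^*\|^2-\|\xi-x\|^2\big)+\tfrac12\|\theta-\theta^*\|^2 .
\]
The first term has gradient $(x-x^*)/a$ in $\xi$, and it is at least $\|x-x^*\|^2/(2a)$ by (\ref{proj}). By (\ref{proj}) and (\ref{keyin}), $\dot E\le-\Gamma-c_0\|u\|^2$. So $x$ and $\theta$ are bounded, and then so is $\xi$. The nonnegative function $\Gamma+c_0\|u\|^2$ is Lipschitz in $t$ and integrable, hence tends to zero. Thus every cluster point of $x$ is a solution.

Let $\xi',\xi''$ be cluster points of $\xi$, with projections $x',x''$. The function $E$ converges for both $x^*=x'$ and $x^*=x''$. Subtracting, $\ip{\xi}{x'-x''}$ converges. Therefore $\|x'-x''\|^2\le\ip{\xi'-\xi''}{x'-x''}=0$.
\end{IEEEproof}

\section{Illustrative examples}
The examples in this section are solved exactly and do not rely on numerical simulation.

\begin{example}
Take two agents, with $x_1=s_1\in\R$, $x_2=(s_2,w)\in\R\times[-1,1]$ and
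\[
f_1=\tfrac12(s_1-2)^2,\qquad f_2=\tfrac12s_2^2+|4w-2s_2| .
\]
The solution is $s_1=s_2=1$, $w=1/2$, with value $1$. By Theorem \ref{ideal}, all ideal trajectories starting in $\Omega$ tend to it.

At a regular state in $\Omega$, put $\sigma=\sgn(2w-s_2)$. Then
\[
\dot s_1+\dot s_2=a(2-s_1-s_2+2\sigma),\qquad\dot w=-a(w+\sigma).
\]
For regular Euler iterates with $ah_k\le1$, the quantity $J=s_1+s_2+2w$ therefore obeys
\[
J_{k+1}-2=(1-ah_k)(J_k-2).
\]
Thus $J_k\to2$ whenever $\sum_kh_k=\infty$, while $J=3$ at the solution. The Filippov rest points have $s_1=s_2=2/3$ and $w=1/3$, with value $10/9$.
\end{example}

\begin{example}
We give three choices of $Y$ in Theorem \ref{univ}. In each case the optimal shared value is $0$.

First, let $Y$ be the image of the field $-s$ under a smooth compactly supported diffeomorphism taking $0$ to a prescribed point $s^\circ$. By Corollary \ref{euler}, with diminishing steps all $s_i$ converge to $s^\circ$ from almost every initial state.

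Second, identify $\R^2$ with the complex plane and let $Y(s)=(1-|s|^2+\mathrm i)s$ for $|s|\le2$. Small perturbations of this field keep the annulus $1/2\le|s|\le3/2$ invariant and keep the angular speed there above $1/2$. By part 3) of the theorem, from an open set of initial states, every sufficiently accurate implementation circles the optimum forever.

Third, let $n=3$ and let $Y$ equal the Lorenz field on a ball containing its attractor. Then every Lorenz orbit on the attractor is, up to the time scale $\gamma$, the consensus value of a Filippov solution of (\ref{A}).
\end{example}

\section{Conclusions}
The nonsmooth projection network for DPCO converges for all gains as a differential inclusion. Its sampled and delayed implementations can nevertheless follow any smooth dynamics, even when the costs are strongly convex and the constraints are inactive. Affine sets and sets of dimension at most one are the only local sets that are safe for all costs. No continuous activation repairs a one-layer network that must stay feasible and work from every feasible state, whereas projecting the output does. Theorem \ref{univ} uses $2n$ bounded private variables per agent and a slow time scale. It remains open how few private variables suffice, and whether arbitrary dynamics also occur for balls or half-spaces.

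\begin{thebibliography}{99}
\bibitem{TH} D. W. Tank and J. J. Hopfield, ``Simple `neural' optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit,'' \emph{IEEE Trans. Circuits Syst.}, vol. 33, pp. 533--541, 1986.
\bibitem{XW} Y. Xia and J. Wang, ``A recurrent neural network for nonlinear convex optimization subject to nonlinear inequality constraints,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 51, pp. 1385--1394, 2004.
\bibitem{LW15} Q. Liu and J. Wang, ``A second-order multi-agent network for bound-constrained distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 60, pp. 3310--3315, 2015.
\bibitem{LYW} Q. Liu, S. Yang, and J. Wang, ``A collective neurodynamic approach to distributed constrained optimization,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 28, pp. 1747--1758, 2017.
\bibitem{Xia} Z. Xia, Y. Liu, J. Qiu, Q. Ruan, and J. Cao, ``A RNNs-based algorithm for decentralized-partial-consensus constrained optimization,'' arXiv:2103.11659, 2021.
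\bibitem{Bolte} J. Bolte, ``Continuous gradient projection method in Hilbert spaces,'' \emph{J. Optim. Theory Appl.}, vol. 119, pp. 235--259, 2003.
\bibitem{ZYHX} X. Zeng, P. Yi, Y. Hong, and L. Xie, ``Distributed continuous-time algorithms for nonsmooth extended monotropic optimization problems,'' \emph{SIAM J. Control Optim.}, vol. 56, pp. 3973--3993, 2018.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{Utkin} V. I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.
\bibitem{Jeffrey} M. R. Jeffrey, \emph{Hidden Dynamics}. Springer, 2018.
\bibitem{KRSJ} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.
\bibitem{Nes} Y. Nesterov, ``Complexity bounds for primal-dual methods minimizing the model of objective function,'' \emph{Math. Program.}, vol. 171, pp. 311--330, 2018.
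\bibitem{DD} A. Daniilidis and D. Drusvyatskiy, ``Pathological subgradient dynamics,'' \emph{SIAM J. Optim.}, vol. 30, pp. 1327--1338, 2020.
\bibitem{Smale} S. Smale, ``On the differential equations of species in competition,'' \emph{J. Math. Biol.}, vol. 3, pp. 5--7, 1976.
\bibitem{Fuk} M. Fukushima, ``Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems,'' \emph{Math. Program.}, vol. 53, pp. 99--110, 1992.
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.
\bibitem{ZYH} X. Zeng, P. Yi, and Y. Hong, ``Distributed continuous-time algorithm for constrained convex optimizations via nonsmooth analysis approach,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 5227--5233, 2017.
\bibitem{LW13} Q. Liu and J. Wang, ``A one-layer projection neural network for nonsmooth optimization subject to linear equalities and bound constraints,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 24, pp. 812--824, 2013.
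\end{thebibliography}

\end{document}
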